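# Langevin Unlearning without Mixing: Polynomial Learning–Retraining Bounds from Few Nonconvex Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified Langevin unlearning rests on a bound for the Rényi divergence between a model trained on all $n$ points and a model retrained without the forget set. For nonconvex losses, the known bounds that decay like $1/n^2$ either grow with the training time or carry a factor exponential in $1/\sigma^2$, where $\sigma$ is the noise level. We replace this factor by $(1+LR^2/(k\sigma^2))^{O(k)}$, where $L$ is the smoothness, $R$ is the radius of the domain, and $k$ counts the nonconvex directions of the loss. The bound holds at **every finite training time**, for every Rényi order and initialization, and uniformly over step sizes $\eta\le 3/(2L)$. It does not involve the ambient dimension. One can always take $k=4d$, and weight decay or convex public data can make $k$ independent of $d$. A lower bound shows that the exponent is optimal up to a constant factor.

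## 1 Introduction

Langevin unlearning (Chien et al., 2024) trains with projected noisy gradient descent (PNGD) and answers a deletion request by running more steps on the retained data. Its certificate starts from the divergence between the learning distribution $\pi_L^T$ and the retraining distribution $\pi_R^T$. Inane et al. (2026) show that public data shrinks this divergence. Their main result, Theorem 3.1, has the form

$$
D_\alpha(\pi_R^T\|\pi_L^T)\le \frac{2\alpha M^2n_{\rm forget}^2}{(n_{\rm pub}+n_{\rm priv})^2\sigma^2}\cdot
\eta\sum_{t=1}^{T-1}\prod_{t'=t}^{T-1}\Big(1+\frac{\eta\sigma^2}{C_{t'}}\Big)^{-1},\tag{1}
$$

where $M$ is the Lipschitz constant and the $C_t$ are log-Sobolev constants. (They print $\eta^2$ for the prefactor $\eta$. With the noise covariance $2\eta\sigma^2I$ of their algorithm, one step costs order $\eta$, so we compare with (1).)

The last factor in (1) is an effective training time. Their estimate of $C_t$ caps it at a value exponential in $(R+\eta M)^2/(\eta\sigma^2)$. For long runs, lowering the noise therefore calls for exponentially more public data. A better mixing analysis cannot remove the exponential dependence on $1/\sigma^2$, since PNGD can mix exponentially slowly even in one dimension.

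We show that the divergence is controlled by how much information an iterate can retain, which can be far less than the mixing time suggests.

- We bound the effective training time by $\frac C\lambda(1+LR^2/(k\sigma^2))^{Ck}$ for all $T$, where $\lambda$ is the curvature outside the nonconvex directions (Theorem 3.1). This has two consequences.
  - **Polynomial public data.** For fixed $k$, a number of public points polynomial in $1/\sigma$ certifies every training time (Corollary 3.2).
  - **No dependence on dimension.** For nonconvex losses on bounded features with weight decay, $k$ is the ratio of curvature to weight decay.
- We construct smooth losses on which the last iterate leaks as much as the whole trajectory, up to constants, for $(1+LR^2/(k\sigma^2))^{ck}$ steps (Theorem 4.1).

## 2 Related work

### 2.1 Langevin unlearning and last-iterate privacy

Time-uniform bounds of order $1/n^2$ are known for strongly convex losses (Chourasia et al., 2021; Ye and Shokri, 2022) and for convex losses on bounded domains (Altschuler and Talwar, 2022). Without convexity, the closest results are (1) and the bound of Chien et al. (2024) that it adapts. Chien and Li (2025) give convergent nonconvex bounds by shifted divergences. As $T\to\infty$, these retain a term of order $\alpha LR^2/\sigma^2$ that does not decrease with $n$. Bravo et al. (2025) extend the shifting method to general moduli of continuity.

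Daeijavad and Asoodeh (2026) determine the worst-case mixing time of smooth nonconvex PNGD up to a logarithmic factor. It is exponential in $LR^2/\sigma^2$ already for a concave quadratic on an interval. Our bound is polynomial on that example.

### 2.2 Perturbation of Markov chains

The stationary law of an $N$-state chain has relative sensitivity $O(N)$ to its transition probabilities, however slowly it mixes (Hellman and Cover, 1970; O'Cinneide, 1993; see also Thiede et al., 2015). This is the idea behind our result. We need a version for a fixed finite time, a continuous state space and possibly almost periodic chains.

The proof adapts several known tools:

- Tanaka's local-time argument, in the spirit of the weight lemma of Braverman et al. (2014);
- the sector restriction on stochastic spectra of Dmitriev and Dynkin (1946), and the contour method for Ritt operators (Nagy and Zemánek, 1999);
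- Mineka's (1973) coupling;
- feedback control of finitely many unstable modes (Foias and Prodi, 1967; Hairer, 2002).

The lower bound combines the ratchet effect (Reimann, 2002) with curves on flat tori (Vaishampayan and Costa, 2003).

## 3 Asymmetric Langevin Unlearning without Mixing

### 3.1 Preliminaries

**Notation.** $C$ and $c$ denote positive absolute constants that may change from line to line. For $A\succeq0$ we write $|w|_A^2=w^\top Aw$. The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha dQ$.

**Problem setting.** The dataset $D$ has $n=n_{\rm pub}+n_{\rm priv}$ points. Removing $n_{\rm forget}<n$ private points leaves $D_r$. The average losses are $\mathcal L_D$ and $\mathcal L_{D_r}$. The set $\Theta\subset\mathbb R^d$ is compact, convex and contained in a ball of radius $R$. Each per-sample loss is $L$-smooth on $\mathbb R^d$ and has gradient norm at most $M$ on $\Theta$. Hence

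$$
\Delta:=\sup_\Theta|\nabla\mathcal L_D-\nabla\mathcal L_{D_r}|\le\frac{2Mn_{\rm forget}}{n_{\rm pub}+n_{\rm priv}} .
$$

**Weight distributions.** PNGD on a loss $f$ is

$$
\theta_{t+1}=\Pi_\Theta\big[\theta_t-\eta\nabla f(\theta_t)+\sqrt{2\eta}\,\sigma\xi_t\big],\qquad \xi_t\sim\mathcal N(0,I_d).
$$

From any law $\pi_0$ on $\Theta$, running $T$ steps on $\mathcal L_D$ gives $\pi_L^T$, and running $T$ steps on $\mathcal L_{D_r}$ gives $\pi_R^T$. Running $K$ steps on $\mathcal L_{D_r}$ from $\pi_L^T$ gives $\pi_U^K$.

**Definition 3.1 (Nonconvex dimension).** Let $k\ge1$ and $0<\lambda\le L/3$. The problem has *nonconvex dimension at most $k$ with modulus $\lambda$* if there is a matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le k\lambda$ such that $\mathcal L_D+\frac12|\cdot|_\Sigma^2$ and $\mathcal L_{D_r}+\frac12|\cdot|_\Sigma^2$ are $\lambda$-strongly convex.

Every $L$-smooth problem qualifies with $\lambda=L/3$, $\Sigma=\frac43LI$ and $k=4d$.

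### 3.2 Unlearning Performance

Set $H=LR^2/\sigma^2$ and $H_\eta=(R+\eta M)^2/(\eta\sigma^2)$.

**Theorem 3.1 (Learning–retraining mismatch at all times).** *For every $\pi_0$, $T\ge1$ and $\alpha>1$,*

$$
\max\big\{D_\alpha(\pi_R^T\|\pi_L^T),\,D_\alpha(\pi_L^T\|\pi_R^T)\big\}\le\frac{\alpha\Delta^2}{\sigma^2}\min\Big\{\frac{\eta T}4,\ \mathcal T\Big\},
$$

*where $\mathcal T$ may be chosen as follows.*

*(i) If $\eta\le3/(2L)$ and the nonconvex dimension is at most $k$ with modulus $\lambda$, then*
$$\mathcal T=\frac C\lambda\Big(1+\frac Hk\Big)^{Ck}.$$

*(ii) For every $\eta>0$, and without using smoothness, $\mathcal T=C\eta\,(1+H_\eta/d)^{Cd}$.*

*Proof sketch.* Interpolate between the two losses. The derivative of the probability of an event is controlled by the total variation of that event's Doob martingale. We bound this variation polynomially in $N$ whenever all transition laws overlap one reference measure by $1/N$ (Appendix A). The reference measure is the law of PNGD with extra, slowly decreasing noise in the nonconvex directions. It gives $\log N=O(1+k\log(1+H/k))$ (Appendix B).

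**Remark.** The time-uniform form of (1) is exponential in $H_\eta$, which diverges as $\eta\to0$ and is at least $2H/3$ in case (i). Our exponent $k\log(1+H/k)$ is at most $H$, is free of $\eta$, and is logarithmic in $1/\sigma$ for fixed $k$. Part (ii) needs no assumption beyond those of (1) and drops its log-Sobolev assumption. The constants are large and not optimized. When $k\gtrsim H$ the bound is $e^{O(H)}$, so the gain over mixing arguments lies in the range $k\ll H$.

**Corollary 3.2 (Public data needed for a certificate).** *In case (i), $D_\alpha(\pi_R^{T+K}\|\pi_U^K)\le\varepsilon$ for all $T,K\ge0$ as soon as*

$$
n_{\rm pub}+n_{\rm priv}\ \ge\ \frac{CMn_{\rm forget}}{\sigma}\sqrt{\frac{\alpha}{\lambda\varepsilon}}\,\Big(1+\frac Hk\Big)^{Ck}.
$$

*Proof.* The last $K$ steps apply the same kernel to both laws. Apply data processing and Theorem 3.1. ∎

**Weight decay.** Suppose $n_{\rm forget}\le n/2$ and the loss of a point $z$ is $\varphi_z(\langle\theta,x_z\rangle)+\frac\lambda2|\theta|^2$, with $|x_z|\le1$, $|\varphi_z''|\le\beta$ and $\beta\ge2\lambda$. Taking $\Sigma=\frac{2\beta}n\sum_{z\in D}x_zx_z^\top$ gives $k=2\beta/\lambda$, whatever $d$ is.

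**Convex public data.** Suppose $n_{\rm forget}\le n/2$ and the average public loss is $\lambda_0$-strongly convex, with $\lambda_0\le L/3$. Suppose each private loss has Hessian at least $-\Sigma_z$, where $\Sigma_z\succeq0$ and $\operatorname{tr}\Sigma_z\le\beta$. Taking $\lambda=\lambda_0n_{\rm pub}/n$ and $\Sigma=\frac2n\sum_z\Sigma_z$ gives
$$k=\max\Big\{1,\frac{2\beta\, n_{\rm priv}}{\lambda_0\,n_{\rm pub}}\Big\}.$$
Here public data lowers the exponent as well as the prefactor.

## 4 Tightness: The Role of the Nonconvex Dimension

**Theorem 4.1 (No amplification before the threshold).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k,H\ge C_0$, $\eta=3/(2L)$ and $q=n_{\rm forget}/n\in(0,1)$, and let $T$ be an integer with $C_0\le T\le(1+H/k)^{c_0k}$. Then some problem on a ball of radius $R$, with $M=LR$, $\Delta\le q\sigma\sqrt L$, and nonconvex dimension at most $k$ with modulus $L/3$, satisfies*

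$$
D_\alpha(\pi_R^T\|\pi_L^T)\ge c_0\min\{1,q^2T\}\qquad\text{for all }\alpha>1 .
$$

*Proof sketch.* The loss confines the iterate near a long curve wound inside the ball. A small periodic potential along the curve produces a net drift, because discrete gradient steps are not reversible. Deleting data changes this drift, and the final position records the accumulated change. See Appendix C.

For these problems the composition bound $\alpha\eta T\Delta^2/(4\sigma^2)$ is at most $\alpha q^2T$. Taking $q$ small shows that any valid $\mathcal T$ in Theorem 3.1(i) is at least $\frac cL(1+H/k)^{c_0k}$ when $\lambda=L/3$.

## 5 Future Work

The constant in the exponent remains open. Our lower bound uses $\eta=3/(2L)$, and much smaller steps may allow better bounds. We treat only full-batch updates with a constant step size, and the proof uses time-homogeneity in an essential way.

## 6 Conclusion

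In the worst case, the effective training time in the Langevin unlearning certificate is $L^{-1}(1+LR^2/(k\sigma^2))^{\Theta(k)}$ for $\lambda$ comparable to $L$. With few nonconvex directions, polynomially many public points therefore compensate for low noise at every training time, even when training mixes exponentially slowly.

## References

- Altschuler, J. and Talwar, K. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS, 2022.
- Braverman, M., Rao, A., Raz, R. and Yehudayoff, A. Pseudorandom generators for regular branching programs. SIAM J. Comput., 2014.
- Bravo, M., Flores-Mella, J. P. and Guzmán, C. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.
- Chien, E. and Li, P. Convergent privacy loss of noisy-SGD without convexity and smoothness. ICLR, 2025.
- Chien, E., Wang, H., Chen, Z. and Li, P. Langevin unlearning. NeurIPS, 2024.
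- Chourasia, R., Ye, J. and Shokri, R. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS, 2021.
- Daeijavad, A. and Asoodeh, S. Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641, 2026.
- Dmitriev, N. and Dynkin, E. On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR, 1946.
- Dong, J., Roth, A. and Su, W. Gaussian differential privacy. JRSS B, 2022.
- Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. Privacy amplification by iteration. FOCS, 2018.
- Foias, C. and Prodi, G. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. Rend. Sem. Mat. Padova, 1967.
- Hairer, M. Exponential mixing properties of stochastic PDEs through asymptotic coupling. PTRF, 2002.
- Hellman, M. and Cover, T. Learning with finite memory. Ann. Math. Statist., 1970.
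- Inane, A. M., Quirion, V., Dziugaite, G. K. and Mitliagkas, I. Unlearning with asymmetric sources. arXiv:2605.11170, 2026.
- Mineka, J. A criterion for tail events for sums of independent random variables. Z. Wahrsch., 1973.
- Mironov, I. Rényi differential privacy. CSF, 2017.
- Nagy, B. and Zemánek, J. A resolvent condition implying power boundedness. Studia Math., 1999.
- O'Cinneide, C. Entrywise perturbation theory and error analysis for Markov chains. Numer. Math., 1993.
- Reimann, P. Brownian motors. Phys. Rep., 2002.
- Thiede, E., Van Koten, B. and Weare, J. Sharp entrywise perturbation bounds for Markov chains. SIMAX, 2015.
- Vaishampayan, V. and Costa, S. Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources. IEEE Trans. Inf. Theory, 2003.
- Ye, J. and Shokri, R. Differentially private learning needs hidden state (or much faster convergence). NeurIPS, 2022.

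## Appendix A. A finite-time perturbation bound

Auxiliary symbols are local to each appendix. We use three standard facts.

- **Composition** (Mironov, 2017). Adaptively shifting the means of successive $\mathcal N(0,\varsigma^2I)$ vectors by at most $a_t$ in norm costs at most $\alpha\sum_ta_t^2/(2\varsigma^2)$ in $D_\alpha$.
- **Bretagnolle–Huber inequality.** $1-{\rm TV}(P,Q)\ge\frac12e^{-{\rm KL}(P\|Q)}$.
- **Blackwell's theorem** (see Dong et al., 2022). Let $\Phi$ be the normal distribution function. If $|\Phi^{-1}(Pg)-\Phi^{-1}(Qg)|\le\mu$ for all measurable $0\le g\le1$, then $(P,Q)$ is a post-processing of $(\mathcal N(0,1),\mathcal N(\mu,1))$. Both Rényi divergences are then at most $\alpha\mu^2/2$.

Let $P_s$ be the PNGD kernel of $f_s=(1-s)\mathcal L_{D_r}+s\mathcal L_D$.

**Proposition A.1.** *Let $m,N\in\mathbb N$ and $h\ge1$. Suppose that for each $s\in[0,1]$ there is a probability measure $\Lambda$ such that $W=P_s^m$ satisfies, for all $x,y\in\Theta$ and $\alpha>1$,*

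$$
D_\alpha(W(x,\cdot)\|W(y,\cdot))\le\alpha h,\tag{2}
$$
$$
{\rm TV}(W(x,\cdot),\Lambda)\le1-1/N.\tag{3}
$$

*Then for every $T$, both Rényi divergences between $\pi_R^T$ and $\pi_L^T$ are at most $C\alpha N^{12}h^{10}m\eta\Delta^2/\sigma^2$.*

By convexity, every positive power of $W$ also satisfies (3).

### A.1 Scores

For $0\le g\le1$ let $p(s)=\pi_0P_s^Tg$. Differentiating the Gaussian density of the unprojected updates gives

$$
p'(s)=\mathbb E\Big[g(\theta_T)\sum_{t<T}z_t\Big],\qquad z_t=\frac{\sqrt{\eta/2}}{\sigma}\big\langle\nabla\mathcal L_{D_r}(\theta_t)-\nabla\mathcal L_D(\theta_t),\xi_t\big\rangle .
$$

Given the past, the score $z_t$ is a centered Gaussian of variance at most $v/m$, where $v=m\eta\Delta^2/(2\sigma^2)$. So a sum $Z$ of scores over at most $jm$ steps is sub-Gaussian with variance proxy $jv$.

Let $\omega(x)=x\sqrt{\log(2/x)}$, which is increasing on $[0,1]$. For any random variable $G\in[0,1]$,

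$$
\mathbb E|Z|G\le\sqrt{2jv}\ \omega(\mathbb EG).\tag{4}
$$

Indeed, Jensen's inequality gives $\exp(t\,\mathbb E|Z|G/\mathbb EG)\le2e^{t^2jv/2}/\mathbb EG$, and we optimize over $t>0$.

In Sections A.2–A.4, fix $s$, an integer $J\ge1$ and a function $u$ with $e^{-B}\le u\le1$. Put

$$
b=1+B+\log J,\qquad\epsilon=e^{-B}/J,\qquad n_*=2N+1,\qquad r=\lceil C_1N^2b\rceil,
$$

where $C_1$ is a large absolute constant. Then $\omega(x)\le\sqrt b\,(x+\epsilon)$ on $[0,1]$, and $\omega(x)\le\sqrt b\,x$ for $x\ge e^{-B}$.

### A.2 Regularity in time

Let $V$ be any Markov kernel satisfying (3). It acts on bounded measurable complex functions with the supremum norm.

**Lemma A.2.** *For $0<|\vartheta|\le\pi/n_*$, we have $\|(e^{i\vartheta}-V)^{-1}\|\le K_0/|\vartheta|$, where $K_0=1000N^3$.*

*Proof.* Let $z=e^{i\vartheta}$, $\|g\|=1$ and $\gamma>\|Vg-zg\|$. After multiplying $g$ by a phase, there is an $x$ with $g(x)\ge1-\gamma$. Since $\|V^tg-z^tg\|\le t\gamma$, for $t\ge1$ we get

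$$
\int|g-z^t|^2\,dV^t(x,\cdot)\le2-2\operatorname{Re}\big(\bar z^tV^tg(x)\big)\le4t\gamma .
$$

Let $t_*=\lfloor\pi/(n_*|\vartheta|)\rfloor$. The points $z^{jt_*}$, $1\le j\le n_*$, are $1/n_*$-separated. So the sets $E_j=\{|g-z^{jt_*}|<1/(2n_*)\}$ are disjoint, and one of them has $\Lambda(E_j)\le1/(2N)$.

By (3), $V^{jt_*}(x,E_j^c)\ge1/(2N)$. As $jt_*\le\pi/|\vartheta|$, this gives $1/(8Nn_*^2)\le4\pi\gamma/|\vartheta|$. Hence $\|Vg-zg\|\ge|\vartheta|/K_0$.

A spectral point on the unit circle is a boundary point of the spectrum, and therefore an approximate eigenvalue. So $z-V$ is invertible with the stated bound. ∎

**Lemma A.3.** *Assume $r\le J$ and let $w=(\frac{I+V}2)^ru$. For every $y$, the sequence $a_t=V^tw(y)$ satisfies $\sum_{t<J}|\log a_{t+1}-\log a_t|\le CN^3b^3$.*

*Proof.* Consider $\zeta=\rho e^{i\vartheta}$ with $|\vartheta|\le\pi/n_*$ and $\rho\ge1+\frac1J-\frac{|\vartheta|}{2K_0}$. We claim $\|(\zeta-V)^{-1}\|\le2J$. If $\rho\ge1+\frac1{2J}$, this follows from $\|V\|\le1$. Otherwise $|\vartheta|>K_0/J$ and $|\rho-1|\le|\vartheta|/(2K_0)$, and it follows from Lemma A.2 and a Neumann series.

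Let $\Gamma_1$ be the curve $\rho=1+\frac1J-\frac{|\vartheta|}{2K_0}$, $|\vartheta|\le\pi/n_*$. Close it with $\Gamma_2$, which consists of two radial segments and the long arc of the circle $|\zeta|=1+1/J$. This contour encloses the spectrum, so

$$
a_t=\frac1{2\pi i}\int_{\Gamma_1\cup\Gamma_2}\zeta^t\Big(\frac{1+\zeta}2\Big)^r\big[(\zeta-V)^{-1}u\big](y)\,d\zeta .
$$

On $\Gamma_2$ we have $|1+\zeta|/2\le(1+1/J)e^{-c/N^2}$. For $t\le J$, its contribution is at most $CJe^{-cr/N^2}\le\epsilon/8$ if $C_1$ is large.

The integral over $\Gamma_1$ is an entire function of $t$. On $\Gamma_1$ we have $\log\rho\le\frac1J-\frac{|\vartheta|}{2K_0}$ and $|\log\zeta|\le\frac1J+2|\vartheta|$. So if $0<t_0\le J$ and $|t-t_0|\le t_0/(4K_0)$, then $\operatorname{Re}(t\log\zeta)\le2$, and the integral is at most $CJ$ in modulus. Truncating its Taylor series gives a real polynomial of degree $O(b)$ that is within $\epsilon/4$ of $a_t$ at all integers $t\le J$ in the window $[t_0,t_0+t_0/(8K_0)]$.

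Since $a_t\in[e^{-B},1]$, the logarithm of this polynomial is within $1/(2J)$ of $\log a_t$ at those integers. The polynomial has $O(b)$ monotone pieces, and along the integers of each piece its logarithm varies by at most $B+1$. So $\log a_t$ has variation $O(b^2)$ on the window. The first $8K_0$ steps contribute at most $B$ each, and $O(K_0b)$ windows cover the rest. ∎

### A.3 Variation of the Doob martingale

**Lemma A.4.** *In the setting of Lemma A.3, let $(Y_j)$ be a $V$-chain with any initial law. For $J'\le J$, the martingale $U_j=V^{J'-j}w(Y_j)$ satisfies*
$$\sum_{j<J'}\mathbb E|U_{j+1}-U_j|\le CN^5b^4\,\mathbb EU_0 .$$

*Proof.* For $t,a\in[e^{-B},1]$ define

$$
F(t,a)=\int_0^{e^B}\frac{(t-\varsigma a)_+}{|\varsigma-1|+\epsilon}\,d\varsigma,\qquad\Omega=\int_0^{e^B}\frac{d\varsigma}{|\varsigma-1|+\epsilon}\le Cb .
$$

Direct differentiation gives

$$
0\le F\le\Omega t,\qquad|a\,\partial_aF|\le\Omega t,\qquad\partial_t^2F\ge\frac1{|t-a|+\epsilon}.
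$$

Write $w_j=V^{J'-j}w$, so that $w_j=Vw_{j+1}$. Define the Jensen gap

$$
G_j(x,y)=\int F\big(w_{j+1}(x'),w_{j+1}(y)\big)V(x,dx')-F\big(w_j(x),w_{j+1}(y)\big).
$$

Telescope $\mathbb EF(U_j,w_j(y))$ in $j$, changing one argument at a time. The first two properties of $F$ and Lemma A.3 give, for every $y$,

$$
\sum_j\mathbb EG_j(Y_j,y)\le\Omega\,(1+CN^3b^3)\,\mathbb EU_0.\tag{5}
$$

Let $\delta=\delta_j(x)=\int|w_{j+1}-w_j(x)|\,dV(x,\cdot)$. Taylor's formula and the convexity of $t\mapsto t^2/(t+a)$ on $[0,\infty)$ yield

$$
G_j(x,y)\ge\frac{\delta^2}{2\big(\delta+|w_j(x)-w_{j+1}(y)|+\epsilon\big)} .
$$

By Markov's inequality, the set of $y$ with $|w_{j+1}(y)-w_j(x)|\le2N\delta$ has $V(x,\cdot)$-measure at least $1-1/(2N)$. By (3), it has $\Lambda$-measure at least $1/(2N)$. Therefore

$$
\int G_j(x,y)\Lambda(dy)\ge\frac{\delta^2}{12N^2(\delta+\epsilon)}\ge\frac{\delta-\epsilon}{12N^2}.
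$$

Integrate (5) against $\Lambda$. The lemma follows because $\mathbb E\delta_j(Y_j)=\mathbb E|U_{j+1}-U_j|$ and $J\epsilon=e^{-B}\le\mathbb EU_0$. ∎

### A.4 From a random horizon to a fixed one

Lemma A.4 concerns a binomially randomized horizon. We now show that a fixed horizon already contains such randomness. Call $m$ steps a *block*. Let $Y_j=\theta_{jm}$, and let $Z_j$ be the total score of the first $j$ blocks.

**Lemma A.5.** *For any initial law, $|\mathbb E[Z_Ju(Y_J)]|\le CN^6b^5\sqrt v\ \mathbb Eu(Y_J)$.*

*Proof.* Let $n_0=8n_*^4r=O(N^6b)$. If $J\le n_0$, the claim follows from (4). Assume $J>n_0$, and set $\Psi_j(x)=\mathbb E_x[Z_ju(Y_j)]$.

**Step 1: binomial horizons.** Let $1\le l\le n_*$ and $j\ge0$ satisfy $j+lr\le J$, and let $\beta\sim{\rm Bin}(r,\frac12)$. We claim that for every $x$,

$$
|\mathbb E_\beta\Psi_{j+l\beta}(x)|\le CN^6b^5\sqrt v\ \mathbb E_\beta W^{j+l\beta}u(x).\tag{6}
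$$

Write $j=j_0+lJ'$ with $0\le j_0<l$. The first $j_0$ blocks and the last $l\beta$ blocks number at most $l(r+1)$, and (4) bounds their contribution as required.

Split the remaining blocks into $J'$ groups of $l$, with scores $S_0,\dots,S_{J'-1}$. Let $V=W^l$. Averaging over $\beta$ and the final blocks replaces $u$ by $w=(\frac{I+V}2)^ru$. Each $S_i$ is conditionally centered, so the groups contribute $\sum_i\mathbb E[S_i(U_{i+1}-U_i)]$, with $U$ as in Lemma A.4. By (4), this is at most
$$\sqrt{2lvb}\sum_i\big(\mathbb E|U_{i+1}-U_i|+\epsilon\big)$$
in absolute value. Lemma A.4 now gives (6).

**Step 2: a hidden binomial.** Fix $x$. For $1\le t\le n_*$, let $g_t\in[0,1]$ be the $\Lambda$-density of the common part $W^t(x,\cdot)\wedge\Lambda$. By (3), $\int g_t\,d\Lambda\ge1/N$. Integrating the pointwise inequality
$$\sum_tg_t\le1+\sum_{t<t'}\min(g_t,g_{t'})$$
shows that, for a uniformly random pair $t<t'$, the measure $W^t(x,\cdot)\wedge W^{t'}(x,\cdot)$ has expected mass at least $1/n_*^2$.

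Divide the start of the trajectory into $8n_*^3r$ rounds. In each round, draw such a pair and use a fair coin to choose the duration $t''\in\{t,t'\}$. If the round moves from $x$ to $x'$, call it *ambiguous* with probability

$$
\frac{d\big(W^t(x,\cdot)\wedge W^{t'}(x,\cdot)\big)}{dW^{t''}(x,\cdot)}(x').
$$

The total duration $\tau\le n_0$ is independent of the chain. The joint law factorizes over rounds, and the factor of an ambiguous round is the same for both values of its coin. So, given all pairs, round endpoints and ambiguity labels, the coins of ambiguous rounds are independent and fair.

Each round is ambiguous with conditional probability at least $1/n_*^2$. By Chernoff's bound, at least $n_*r$ rounds are ambiguous, except with probability $e^{-r}$. In that case some gap $l=t'-t$ occurs in at least $r$ ambiguous rounds. Take the smallest such $l$, and condition further on all coins except those of the first $r$ such rounds. Then $Y_\tau$ is fixed and $J-\tau=j+l\beta$, with $j,l$ fixed and $\beta$ as in Step 1.

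**Step 3: conclusion.** By the Markov property,

$$
\mathbb E[Z_Ju(Y_J)]=\mathbb E[Z_\tau u(Y_J)]+\mathbb E\Psi_{J-\tau}(Y_\tau),\qquad\mathbb Eu(Y_J)=\mathbb EW^{J-\tau}u(Y_\tau).
$$

By (4), the term with $Z_\tau$ is at most $\sqrt{2n_0vb}\,\mathbb Eu(Y_J)$ in absolute value. For the other term, use (6) conditionally on the good event of Step 2. The exceptional event contributes at most $e^{-r}\sqrt{Jv}\le e^{-B}\sqrt v$. ∎

### A.5 Proof of Proposition A.1

Fix $s$ and $g$. If $p(s)\in\{0,1\}$, then $p$ is constant, since the laws for different $s$ are mutually absolutely continuous. Otherwise, replacing $g$ by $1-g$ if needed, assume $0<p=p(s)\le\frac12$. Put $\kappa=\log(2/p)>1$. We show that

$$
|p'(s)|\le CN^6h^5\sqrt v\ p\sqrt\kappa.\tag{7}
$$

For $T<5m$ this follows from (4). Otherwise write $T=t_0+(J+4)m$ with $0\le t_0<m$. By (4), the first $t_0$ steps and the last four blocks contribute at most $\sqrt{10v}\,p\sqrt\kappa$. For the other $J$ blocks we may replace $g$ by $W^4g$.

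**Smoothing the test function.** For $0\le\phi\le1$, Hölder's inequality and (2) give $W\phi(x)\le(e^{\alpha h}W\phi(y))^{(\alpha-1)/\alpha}$. Optimizing over $\alpha$ shows that $\sqrt{-\log W\phi}$ has oscillation at most $\sqrt h$. Hence, if $W\phi\ge e^{-B'}$ at some point, then
$$\operatorname{osc}\log W\phi\le h+2\sqrt{hB'}.$$
Apply this first to $g$ with $B'=\kappa$. Then apply it three more times, each time rescaling the function to have supremum one. Induction gives $\operatorname{osc}\log W^ig\le9h\kappa^{2^{-i}}$. So $u=W^4g/\sup W^4g$ lies in $[e^{-B},1]$ with $B=9h\kappa^{1/16}$.

**Old blocks.** By (2) and the Bretagnolle–Huber inequality, $\operatorname{osc}W^iu\le\exp(-ie^{-h}/2)$. A block followed by $i$ of the $J$ blocks has a centered score, so its correlation with the final value of $u$ is at most $\sqrt v\operatorname{osc}W^iu$. Let $J_0=\lceil2e^h(B+h+2)\rceil$. The blocks with $i\ge J_0$ contribute at most $\sqrt v\,e^{-B}$ in total, and $e^{-B}\le\inf u$.

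**Recent blocks.** Apply Lemma A.5 to the last $\min(J,J_0)$ blocks. Here $b\le Ch\kappa^{1/16}$, so $b^5\le Ch^5\sqrt\kappa$. Multiplying back by $\sup W^4g$ proves (7).

Finally, $\Phi'(\Phi^{-1}(p))\ge c\,p\sqrt{\log(2/p)}$ for $p\le\frac12$. So (7) gives $|\frac d{ds}\Phi^{-1}(p(s))|\le CN^6h^5\sqrt v$. Integrate over $s\in[0,1]$ and apply Blackwell's theorem. ∎

## Appendix B. Proof of Theorem 3.1

Composition gives the bound $\alpha\eta T\Delta^2/(4\sigma^2)$. For the other term we verify (2) and (3). Fix $s$, and write $P=P_s$ and $G(x)=x-\eta\nabla f_s(x)$.

### B.1 Part (i)

Let $m_0=\lceil1/(2\eta L)\rceil$, so that $\frac12\le m_0\eta L\le\frac32$. The next lemma is the usual shifting argument (Feldman et al., 2018; Chien and Li, 2025).

**Lemma B.1.** *For $\alpha\ge1$, $D_\alpha(P^{m_0}(x,\cdot)\|P^{m_0}(y,\cdot))\le11\alpha L|x-y|^2/\sigma^2$.*

*Proof.* Run $X$ from $x$ and $Y$ from $y$ with the same noise. At step $t$, add $(G(X_t)-G(Y_t))/(m_0-t)$ to the noise of $Y$. Since $G$ is $(1+\eta L)$-Lipschitz and the projection is nonexpansive,
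$$|X_t-Y_t|\le(1-t/m_0)(1+\eta L)^t|x-y|.$$
So the paths meet at time $m_0$, and each shift has norm at most $e^{3/2}|x-y|/m_0$. Composition bounds the divergence by $\alpha e^3|x-y|^2/(4m_0\eta\sigma^2)$. ∎

**Lemma B.2.** *There are $t_1\le1+\frac{\log(1+H/k)}{2\eta\lambda}$, independent of $s$, and a probability measure $\Lambda$ such that, for all $x\in\Theta$,*
$${\rm KL}(P^{t_1+m_0}(x,\cdot)\|\Lambda)\le100\,k\log(1+H/k).$$

*Proof.* Fix $y_0\in\Theta$. If $H<k$, take $t_1=0$ and $\Lambda=P^{m_0}(y_0,\cdot)$. Lemma B.1 gives the bound $44H\le88k\log(1+H/k)$. Now assume $H\ge k$.

**A contraction inequality.** Let $Q=(I+2\eta\Sigma)^{-1}$. For any $x,y$ we can write $G(x)-G(y)=A(x-y)$ with a symmetric matrix $A$ satisfying
$$-\tfrac12I\preceq A\preceq(1-\eta\lambda)I+\eta\Sigma.$$
To see this, average the Hessian along the segment, after mollifying if necessary. Since $\eta\lambda\le\frac12$, we have $\pm A\preceq(1-\eta\lambda)Q^{-1}$. Hence

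$$
|G(x)-G(y)|_Q\le(1-\eta\lambda)|x-y|_{Q^{-1}} .\tag{8}
$$

**The reference measure.** Put

$$
\nu_t^2=(1-\eta\lambda)^{2t}\Big(1+\frac Hk\Big)\frac{\sigma^2}L,\qquad t_1=\Big\lceil\frac{\log(1+H/k)}{2\eta\lambda}\Big\rceil,
$$

so that $\nu_{t_1}^2\le\sigma^2/L$. Starting from $Y_0=y_0$, define

$$
\tilde Y_t=Y_t+U_t,\qquad Y_{t+1}=\Pi_\Theta\big[G(\tilde Y_t)+U_t'+\sqrt{2\eta}\,\sigma\xi_t\big].
$$

Under the reference law, $U_t\sim\mathcal N(0,\nu_t^2(I-Q))$ and $U_t'\sim\mathcal N(0,2\eta\nu_{t+1}^2\Sigma)$ are independent of everything else. Let $\Lambda$ be the law of $Y_{t_1}$ followed by $m_0$ ordinary steps. It does not depend on $x$.

**Tracking.** Let $X$ be the ordinary chain from $x$, driven by the same $\xi_t$. Set $w_t=X_t-Y_t$ and $w_t'=G(X_t)-G(\tilde Y_t)$. Under the tracking law, $U_t$ and $U_t'$ keep their covariances but have conditional means $(I-Q)w_t$ and $(I-Q)w_t'$. Since $I-Q=2\eta\Sigma Q$, the conditional KL costs of these shifts are

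$$
a_t=\frac{|w_t|^2_{I-Q}}{2\nu_t^2},\qquad a_t'=\frac{|w_t'|^2_{Q(I-Q)}}{2\nu_{t+1}^2}.
$$

Expanding squares under the tracking law, and using that the projection is nonexpansive,

$$
\begin{aligned}
\mathbb E|X_t-\tilde Y_t|^2_{Q^{-1}}&=\mathbb E|w_t|^2-2\nu_t^2\,\mathbb Ea_t+2\eta\nu_t^2\operatorname{tr}\Sigma,\\
\mathbb E|w_{t+1}|^2&\le\mathbb E|w_t'|^2_Q-2\nu_{t+1}^2\,\mathbb Ea_t'+2\eta\nu_{t+1}^2\operatorname{tr}\Sigma .
\end{aligned}
$$

Combining these with (8) gives

$$
\frac{\mathbb E|w_{t+1}|^2}{\nu_{t+1}^2}+2\,\mathbb E(a_t+a_t')\le\frac{\mathbb E|w_t|^2}{\nu_t^2}+4\eta\lambda k .
$$

Summing over $t<t_1$ and using $H\ge k$,

$$
\frac L{\sigma^2}\mathbb E|w_{t_1}|^2+2\sum_{t<t_1}\mathbb E(a_t+a_t')\le\frac{4H}{1+H/k}+4t_1\eta\lambda k\le9k\log\Big(1+\frac Hk\Big).
$$

Apply the KL chain rule to the variables $(U_t,U_t',\xi_t)_{t<t_1}$ followed by one output. Draw the output from $P^{m_0}(X_{t_1},\cdot)$ under the tracking law and from $P^{m_0}(Y_{t_1},\cdot)$ under the reference law. Data processing and Lemma B.1 bound the required divergence by
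$$\sum_{t<t_1}\mathbb E(a_t+a_t')+\frac{11L}{\sigma^2}\mathbb E|w_{t_1}|^2\le99k\log(1+H/k).\qquad∎$$

Take $m=t_1+m_0$. Lemma B.1 and data processing give (2) with $h=1+44H$. Lemma B.2 and the Bretagnolle–Huber inequality give (3) with $N=\lceil2(1+H/k)^{100k}\rceil$. Also $m\eta\le\frac C\lambda(1+H/k)$ and $1+H\le(1+H/k)^k$. Proposition A.1 proves part (i).

### B.2 Part (ii)

Take $m=1$. The set $G(\Theta)$ lies in a ball of radius $R+\eta M$, with center $x_0$ say. So (2) holds with $h=1+H_\eta$.

Let $\Lambda$ be the projection onto $\Theta$ of $\mathcal N(x_0,2\eta\sigma^2(1+H_\eta/d)I)$. The Gaussian KL formula gives ${\rm KL}(P(x,\cdot)\|\Lambda)\le\frac d2\log(1+H_\eta/d)$. So (3) holds with $N=\lceil2(1+H_\eta/d)^{d/2}\rceil$, and Proposition A.1 applies. ∎

## Appendix C. Proof of Theorem 4.1

Rescale so that $\eta=1$, $\sigma^2=\frac12$ and $L=\frac32$. The noise is then standard Gaussian and $H=3R^2$.

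Work in $\mathbb C^p=\mathbb R^{2p}$, with $p=\lfloor\min(k/8,c_1H)\rfloor$ and a small constant $c_1$. Take $C_0$ large enough that $p\ge8$. Every $L$-smooth problem in this space has nonconvex dimension at most $8p\le k$ with modulus $L/3$. Let $\Theta$ be the centered ball of radius $R$, and set

$$
a=R/2,\qquad A=a/\sqrt p,\qquad\epsilon=A^{-1/2},\qquad\rho=\epsilon a .
$$

Since $A^2=H/(12p)$, we can make $A$ larger than any given constant by decreasing $c_1$.

If $p=\lfloor k/8\rfloor$, then $(1+H/k)^k\le A^{48p}$. Otherwise $(1+H/k)^k\le e^H\le A^{2p/c_1}$. So $T\le A^{p/8}$ when $c_0$ is small.

### C.1 A ratchet on the line

Let $\phi(t)=-\sin t-\frac12\sin2t$ and $\psi=-\phi'=\cos t+\cos2t$. Consider the chain $t\mapsto t+s\psi(t)+\mathcal N(0,1)$. Let $\nu_s$ be its stationary law modulo $2\pi$, and let $J_s=s\int\psi\,d\nu_s$ be its mean drift.

**Lemma C.1.** *$J_s\ne0$ for all sufficiently small $s>0$.*

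*Proof.* Put $m_j=\int e^{ijt}d\nu_s$ and $e_j=1/(e^{j^2/2}-1)$. For $j\neq0$, stationarity gives
$$m_j=e_j\int e^{ijt}(e^{ijs\psi}-1)\,d\nu_s.$$
This shows first that $m_j=O(s)$. Substituting back, $m_j=\frac i2je_js+O(s^2)$ for $|j|\in\{1,2\}$, and $m_j=O(s^2)$ for $|j|\geq3$. The Fourier coefficients of $\psi^2$ at $1$ and $2$ are $\frac12$ and $\frac14$. One more substitution gives

$$
\operatorname{Re}m_1=-\tfrac14e_1(2e_2-e_1+1)s^2+O(s^3),\qquad\operatorname{Re}m_2=-\tfrac12e_2(e_1+1)s^2+O(s^3).
$$

Hence $J_s=-\frac14(4e_1e_2+2e_2+e_1-e_1^2)s^3+O(s^4)$. The bracket equals $0.443\ldots$ ∎

The chain on the circle satisfies a uniform minorization. So there is a bounded periodic $\chi_s$ such that $t+\chi_s(t)$ increases by exactly $J_s$ per step in expectation. Gaussian smoothing in this Poisson equation shows that $\chi_s$ is Lipschitz.

### C.2 A long curve and the losses

Draw $\omega_1,\dots,\omega_p$ uniformly from $[1,2]$, and let $\tilde\gamma(t)=A(e^{i\omega_jt})_{j\le p}$.

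Fix $t\ge1/10$. The event $|\tilde\gamma(t)-\tilde\gamma(0)|<5\rho$ forces $|e^{i\omega_jt}-1|^2<50\epsilon^2$ for at least half of the indices. It therefore has probability at most $(CA^{-1/4})^p$. An $\epsilon$-grid of $[1/10,A^{p/8}]$ has at most $2A^{p/8+1/2}$ points, and $\tilde\gamma$ is $2a$-Lipschitz. By a union bound, some choice of frequencies has $|\tilde\gamma(t)-\tilde\gamma(0)|\ge3\rho$ on this whole interval.

Fix that choice, and let $\gamma$ be the unit-speed parametrization. Shifts of its parameter are implemented by rotations of $\mathbb C^p$. Moreover $|\gamma''|\le2/a$, $|\gamma'''|\le4/a^2$, and

$$
|\gamma(t)-\gamma(t')|\ge\begin{cases}\frac45|t-t'|,&|t-t'|\le a/5,\\ 3\rho,&a/5\le|t-t'|\le aA^{p/8}.\end{cases}
$$

Keep the arc $|t|\le t_{\max}=aA^{p/8}/2$, and let $r(x)$ be the distance from $x$ to this arc.

Suppose $|x-\gamma(t_0)|\le\rho$ for a point of the arc. By the display, every nearest point has parameter within $3\rho$ of $t_0$. On that interval,

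$$
\frac{d^2}{dt^2}\,\frac12|x-\gamma(t)|^2\in[1-8\epsilon,1+8\epsilon].\tag{9}
$$

So the nearest parameter $\tau(x)$ is unique and locally Lipschitz. Where $|\tau|<t_{\max}$, implicit differentiation gives

$$
\nabla\tau=\frac{\gamma'(\tau)}{1-y},\qquad\nabla^2\frac{r^2}2=I-\frac{\gamma'(\tau)\gamma'(\tau)^\top}{1-y},\qquad y=\langle x-\gamma(\tau),\gamma''(\tau)\rangle=O(\epsilon),
$$

and $\|\nabla^2\tau\|\le C$. In the two end caps, $\nabla^2(r^2/2)=I$.

Let $f_0=\rho^2g(r/\rho)$, where $g(0)=0$ and $g'(t)=\min(t,1-t)_+$. The gradient of $f_0$ is locally Lipschitz. Its Hessian has radial eigenvalue $g''$, and the other eigenvalues are those of $\nabla^2(r^2/2)$ multiplied by a number in $[0,1]$. So $f_0$ is $1$-smooth.

Let $U$ be $\phi(\tau(x))$ times a smooth cutoff in $r^2/\rho^2$ and $\tau$. Choose the cutoff to equal one on $\mathcal R=\{r\le\rho/2,\ |\tau|\le t_{\max}-2\}$ and to vanish when $r\ge3\rho/4$ or $|\tau|\ge t_{\max}-1$. Then $|\nabla U|$ and $\|\nabla^2U\|$ are bounded by an absolute constant $C_U$.

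Fix $s_0\le1/(4C_U)$ with $J_{s_0}\ne0$. This is done before choosing $c_1$. For $0\le s\le2s_0$, the loss $f_s=f_0+sU$ is $L$-smooth and $LR$-Lipschitz. On $\mathcal R$,

$$
x-\nabla f_s(x)=\gamma(\tau)+w\gamma'(\tau),\qquad w=\frac{s\psi(\tau)}{1-y},\qquad|w|\le1 .
$$

### C.3 The position along the curve

Start at $\gamma(0)$. Define a truncated chain by replacing each noise vector of norm above $\sqrt pA^{1/4}$ by zero. A replacement has probability at most $2^pe^{-p\sqrt A/4}\le A^{-p}$. So the true and truncated chains agree up to time $T$ with probability at least $0.99$.

By (9), one truncated step with noise $\xi$ satisfies

$$
\tau_{t+1}-\tau_t=(1+O(\epsilon))\big(w_t+\langle\xi,\gamma'(\tau_t)\rangle\big).\tag{10}
$$

In particular $|\tau_{t+1}-\tau_t|\le\rho$. The truncated chain therefore stays in $\mathcal R$ up to time $T$, and the projection never acts.

**Mean.** By (10), a step differs from a step of the chain in Section C.1 by $O(\epsilon)$ in expected absolute value. Applying the Lipschitz function $t+\chi_s(t)$ gives $\mathbb E_s\tau_T=J_sT+O(\epsilon T+1)$ for $s\in\{0,s_0\}$. Since $J_0=0$, for large $A$ and $C_0$ we get

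$$
|\mathbb E_{s_0}\tau_T-\mathbb E_0\tau_T|\ge|J_{s_0}|T/2.\tag{11}
$$

**Variance.** Extend the truncated rule to the infinite curve by taking the local nearest point. By rotation invariance, $z_t=(\tau_t\bmod2\pi,w_t)$ is a Markov chain, and it determines the law of the next increment of $\tau$.

Any two states have representatives with $|\tau-\tilde\tau|\le\pi$, whose Gaussian means differ by at most $\pi+2$. They can therefore be coupled in one step with probability at least $c$, also after truncation.

By (10), the increments of $\tau$ have conditional second moment at most $C$. Together with the coupling, this shows that $h_j(z)=\mathbb E_z[\tau_j-\tau_0]$ has oscillation at most $C$, uniformly in $j$. The Doob martingale $\tau_t+h_{T-t}(z_t)$ thus has increments of variance at most $C$, and

$$
\operatorname{Var}_s\tau_T\le CT\qquad(0\le s\le s_0).\tag{12}
$$

### C.4 Choosing the datasets

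Split $[0,s_0]$ into $n_1=\lfloor c_2\sqrt T\rfloor\ge1$ equal intervals, with $c_2$ a small constant. By (11), the means at the endpoints of some interval differ by at least $|J_{s_0}|\sqrt T/(2c_2)$. By (12) and Chebyshev's inequality, the two truncated laws are at total variation distance at least $0.9$. The two true laws are then at distance at least $\frac12$.

Split this interval into $n_2=\lceil1/(qn_1)\rceil$ equal pieces. By the triangle inequality, some piece $[s,s']$ has endpoint laws at distance at least
$$\frac1{2n_2}\ge\frac14\min\{1,qn_1\}.$$
Its length satisfies $s'-s\le qs_0$.

Give every retained point, public or private, the loss $f_s$. Give every forgotten point the loss $f_{s+(s'-s)/q}$, whose parameter is at most $2s_0$. Then $\mathcal L_{D_r}=f_s$ and $\mathcal L_D=f_{s'}$, and $\Delta\le qs_0C_U\le q\sigma\sqrt L$. Pinsker's inequality and $D_\alpha\ge{\rm KL}$ give $D_\alpha(\pi_R^T\|\pi_L^T)\ge c\min\{1,q^2T\}$. ∎
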